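# Restocking without foresight – The exact gap to scenario-optimal recourse

Claude

*Autonomous unpublished manuscript*

In the vehicle routing problem with stochastic demands, a vehicle learns each demand only when it reaches the customer. The scenario-optimal recourse policy of Ota and Fukasawa (2026) places the depot trips with the whole scenario in view, so in general a vehicle cannot execute it. We ask how much cheaper this foresight can make a directed route, and we determine the worst case exactly. Under the triangle inequality, every directed route has an executable policy whose expected total cost is at most $\rho^*\approx1.426$ times the scenario-optimal one, where $\rho^*$ solves
$$\rho-1=\int_0^1\sup_{k\in\{1,2,\dots\}}k\,(1-\rho z^{1/k})^+\,dz .$$
Earlier work gives a factor of 2. Our policy is randomized, uses no information about the demand distribution, and meets the bound in every scenario. The constant cannot be lowered, even for customers on a line and policies that know the distribution. Independent demands already force a factor above 1.423. We derive consequences for optimal routing plans and for policies learned from samples.

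## 1 Introduction

In a two-stage *vehicle routing problem with stochastic demands* (VRPSD), routes are chosen before the demands are known, and a *recourse policy* decides when a vehicle interrupts its route to unload at the depot. The classical policy does so only when the capacity is exceeded (Dror et al., 1989). Optimal restocking also makes preventive trips (Yee and Golden, 1980; Yang et al., 2000). Both are *nonanticipative*: each decision depends only on the demands already observed.

Ota and Fukasawa (2026) recently introduced the *scenario-optimal* recourse policy, which takes the cheapest feasible set of depot trips separately in each scenario. They describe its cost exactly by scenario recourse inequalities (SRIs), and they use the same inequalities as lower bounds for other policies. This policy, however, may unload at an early customer because of a demand that has not yet been seen. We therefore ask a question that we have not found in the literature: *by how much can the scenario-optimal cost of a route underestimate the cost of the best nonanticipative policy?* The answer is the worst-case error of the SRI bound at a fixed route. It also gives a guarantee for plans that are optimized against that bound.

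Earlier work yields a factor of 2. Gupta et al. (2012) start the vehicle with a uniformly random load. Their expected recourse cost equals the radial lower bound of Haimovich and Rinnooy Kan (1985), which is at most the total cost of any way of serving the demands. A single customer whose demand fills the vehicle shows that 2 is tight for this policy. Bertazzi and Secomandi (2020) give a worst-case comparison of two nonanticipative policies, the classical one and optimal restocking. Zhao and Xiao (2026) prove a tight factor of 2 for fixed-order policies against a benchmark that may reorder the customers. Their lower bound persists when all demands are revealed after the order is fixed, so it measures the cost of fixing the order. We keep the order the same on both sides and measure only the value of information.

Our upper bound is thus a prophet inequality in the sense of Krengel and Sucheston (1977); see MacRury et al. (2027) for such inequalities in a different routing problem. We borrow two general devices from online algorithms. One is to describe a randomized algorithm by the distribution of its state (Borodin et al., 1992; Karlin et al., 1994). The other is to prove lower bounds with a random input (Yao, 1977).

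The results are as follows.

- We give a distribution-free policy whose expected recourse cost is at most $\rho$ times the scenario-optimal recourse cost plus $\kappa(\rho)$ times the route length. This holds for every $\rho\ge1$, with an explicit function $\kappa$ (Theorem 1).
- We prove that $\kappa(\rho)$ is best possible for every $\rho$. The worst-case ratio of total costs on a directed route is therefore exactly $\rho^*\approx1.426$ (Theorem 2).
- We show that the ratio can approach $195/137>1.423$ with independent demands. With asymmetric costs, this remains true when the routes can be chosen freely (Theorem 3).
- We turn an optimal scenario-optimal plan into a $\rho^*$-approximate nonanticipative solution. We also show that no finite number of samples improves the worst-case factor on a given route (Corollaries 1 and 2).

Section 2 sets up the model. Sections 3 and 4 prove the upper and lower bounds, Section 5 draws the consequences, and Section 6 lists what remains open.

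**Notation.** We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$, and $\mathbb I(\cdot)$ is the indicator function. For a vector $q$, we put $q(S)=\sum_{s\in S}q_s$ and $q[i,j)=\sum_{s=i}^{j-1}q_s$.

## 2 Problem description

### 2.1 Input data

We are given a depot $0$, a set of customers, and travel costs $c_{uv}\ge0$. The vehicle capacity is scaled to 1. The demand vector $d$ is random with finitely many scenarios, and its entries may be arbitrarily correlated. A customer's demand may be split between depot trips.

**Assumption 1.** The costs satisfy the triangle inequality, and every demand lies in $[0,1]$.

The costs need not be symmetric. Fix a directed route $\vec R=(v_1,\dots,v_\ell)$, and let $c(\vec R)$ be its length, including the two depot arcs. We describe $\vec R$ by a sequence of *positions* $1,\dots,n$. Position $j$ has a demand $d_j$ and a *weight* $w_j\ge0$, which is the cost of one depot trip from that position. All our results hold in both of the following models.

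- *Back-and-forth trips.* The positions are the customers, and customer $v$ has weight $c_{v0}+c_{0v}$.
- *Preventive returns.* In addition, between consecutive customers $u$ and $v$ there is a position with demand 0 and weight $c_{u0}+c_{0v}-c_{uv}$.

The upper bound uses the geometry only through the next fact, proved in Appendix A.

**Fact 1.** *Let $w_0=0$ and $\Delta(w)=\sum_{j\in[n]}(w_j-w_{j-1})^+$. In both models, $\Delta(w)\le c(\vec R)$.*

### 2.2 Recourse actions and policies

**Definition 1.** A vector $y\in\mathbb Z^n_+$ is a *recourse action* for $d\in[0,1]^n$ if the loads
$$f_0=0,\qquad f_j=(f_{j-1}+d_j-y_j)^+\quad(j\in[n])$$
are all at most 1. Let $\mathcal Q^*(d)$ be the minimum of $w^{\mathsf T}y$ over these actions. The *scenario-optimal recourse cost* is $\mathcal Q^*(\vec R)=\mathbb E[\mathcal Q^*(d)]$.

This restates Definitions 2 and 3 of Ota and Fukasawa (2026), with each flow variable at its smallest feasible value. They also allow upper bounds on $y$, and these have no effect once they are at least 2.

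**Definition 2.** A *nonanticipative policy* assigns a recourse action $y$ to each $d\in[0,1]^n$, in such a way that $y_j$ depends only on $d_1,\dots,d_j$ and on a random seed independent of $d$. We write $\mathcal Q^{\rm NA}(\vec R)$ for the minimum of $\mathbb E[w^{\mathsf T}y]$ over these policies.

With preventive returns, $\mathcal Q^{\rm NA}$ is the cost of optimal restocking. Clearly $\mathcal Q^*\le\mathcal Q^{\rm NA}$.

After useless trips are deleted, every policy acts as follows at position $j$. If $f_{j-1}+d_j>1$, the vehicle *fails*: it makes one trip and is left with load $f_{j-1}+d_j-1$. Whether or not it failed, it may then make one *preventive trip*, which empties it. We assume this form throughout.

**Example 1.** Take the depot and two customers on a line, with $w_1=x\in(0,1)$ and $w_2=c(\vec R)=1$. Let $d_1=1/2$. Let $d_2=1$ with probability $x$, and $d_2=0$ otherwise.

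The scenario-optimal policy unloads at the first customer exactly when $d_2=1$, so $\mathcal Q^*(\vec R)=x^2$. A nonanticipative policy pays $x$ in expectation whether or not it unloads there. Thus $\mathcal Q^{\rm NA}/\mathcal Q^*$ is unbounded, and a comparison must involve the route length. ∎

### 2.3 The trade-off function

For $\rho\ge1$ and $z>0$, let $g_0(z)=0$, and let $g_k(z)=k(1-\rho z^{1/k})$ for integers $k\ge1$. Define
$$\psi(z)=\sup_{k\ge0}g_k(z),\qquad \kappa(\rho)=\int_0^1\psi(z)\,dz .$$

**Fact 2.** *The function $\psi$ is nonincreasing, and:*

*(a) $(1-\rho z)^+\le\psi(z)\le\big(\ln\frac1{\rho z}\big)^+$. In particular, $\psi=0$ on $[1,\infty)$ and $\frac1{2\rho}\le\kappa(\rho)\le\frac1\rho$.*

*(b) $\psi(zz')\ge\psi(z)+\psi(z')$ for all $z,z'\in(0,1]$.*

*Proof.* Each $g_k$ is nonincreasing. The lower bound in (a) comes from $k\le1$. For the upper bound, note that $g_k(z)\le k(1-(\rho z)^{1/k})\le\ln\frac1{\rho z}$ for $k\ge1$.

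For (b), it suffices to show that $g_k(z)+g_{k'}(z')\le g_{k+k'}(zz')$. If $k,k'\ge1$, this is the weighted AM–GM inequality. Otherwise it follows from monotonicity. ∎

The function $\kappa$ is nonincreasing and convex, hence continuous on $(1,\infty)$. By Fact 2(a), the equation $\rho-1=\kappa(\rho)$ has a unique solution $\rho^*$, and it lies in $(1,2)$. Appendix C evaluates it as $\rho^*\approx1.4260$.

## 3 A distribution-free recourse policy

Our policy fixes in advance the probability $q_j$ of a preventive trip at each position. The observed demands decide in which outcomes of the random seed that trip is made. The probabilities must meet the following requirement.

**Definition 3.** A vector $q\in[0,1]^n$ is a *$\rho$-schedule* if
$$w_j\,\big(1-q[i,j)\big)\le\rho\,w_i\qquad\text{for all }1\le i<j\le n. \tag{1}$$

Section 3.1 shows that (1) controls the cost of failures. Section 3.2 constructs a schedule whose preventive trips are cheap.

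### 3.1 The quantile policy

Fix $d$. In this subsection, probabilities refer only to the policy's own random choices. Let $F_j$ be the load on leaving position $j$, with $F_0=0$. The load after a possible failure at $j$ is
$$F'_j=F_{j-1}+d_j-\mathbb I(F_{j-1}+d_j>1).$$
Let $\mu_j$ be the distribution of $F'_j$.

The *quantile policy* for $q$ draws a fresh uniform variable $U_j\in[0,1]$ and computes the rank
$$\Lambda_j=\mu_j\big((F'_j,1]\big)+U_j\,\mu_j(\{F'_j\}).$$
It makes a preventive trip if and only if $\Lambda_j<q_j$. In words, the vehicle unloads when its load is in the top $q_j$-fraction of the loads that it might have had.

The distribution $\mu_j$ has at most $j$ atoms and can be computed from $d_1,\dots,d_j$, so the policy is nonanticipative. The rank $\Lambda_j$ is uniform on $[0,1]$. Moreover, almost surely, $F'_j>x$ if and only if $\Lambda_j<\mathbb P(F'_j>x)$. Hence a preventive trip at $j$ has probability $q_j$, and
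$$\mathbb P(F_j>x)=\big(\mathbb P(F'_j>x)-q_j\big)^+\qquad\text{for all }x\ge0. \tag{2}$$
Because (2) holds for every $x$, we can apply it at the load of the scenario-optimal vehicle, which the policy does not know.

**Proposition 1.** *Let $\rho\ge1$ and let $q$ be a $\rho$-schedule. For every $d\in[0,1]^n$, the expected recourse cost of the quantile policy is at most $\rho\,\mathcal Q^*(d)+w^{\mathsf T}q$.*

*Proof.* Preventive trips cost $w^{\mathsf T}q$ in expectation, so it remains to bound the cost of failures. Let $y^*$ be an optimal recourse action for $d$, with loads $f^*_j$. Define
$$\beta_j=\mathbb P(F_j>f^*_j),\qquad a_j=\mathbb P(\text{failure at }j,\ F_{j-1}>f^*_{j-1}),\qquad e_j=\mathbb P(\text{failure at }j,\ F_{j-1}\le f^*_{j-1}).$$
Failures cost $\sum_jw_j(a_j+e_j)$ in expectation. Also, $\beta_0=0$ and $a_j\le\beta_{j-1}$. We distinguish three cases.

(i) *Suppose $y^*_j=0$*, so that $f^*_j=f^*_{j-1}+d_j\le1$. If $F_{j-1}\le f^*_{j-1}$, the vehicle does not fail and $F'_j\le f^*_j$. If the vehicle fails, then $F'_j\le d_j\le f^*_j$. Thus $e_j=0$, and (2) gives $\beta_j\le(\beta_{j-1}-a_j-q_j)^+$.

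(ii) *Suppose $y^*_j=1$.* On the event defining $e_j$, we have $F'_j\le f^*_{j-1}+d_j-1\le f^*_j$. Thus (2) gives $\beta_j\le(1-e_j-q_j)^+$.

(iii) *Suppose $y^*_j\ge2$.* Then (2) gives $\beta_j\le1-q_j$.

By (i), $e_j=0$ outside the support of $y^*$, and $a_j=0$ unless some earlier position lies in that support.

Take a position $i$ in the support. Let $i'$ be the next such position, or $i'=n$ if there is none. Put $\alpha_i=e_i\,\mathbb I(y^*_i=1)$, and put $\alpha_j=a_j$ for $i<j\le i'$. We claim that
$$\sum_{j=i}^{i'}w_j\alpha_j\le\rho\,w_i. \tag{3}$$

Let $A=\sum_{j=i}^{i'}\alpha_j$. We may assume that $A>0$, and we let $J$ be the last index with $\alpha_J>0$. If $J=i$, then $A\le1$. If $J>i$, then $\beta_{J-1}\ge\alpha_J>0$, so (i) shows that $\beta_i,\dots,\beta_{J-1}$ are all positive. We can therefore drop the positive parts in (i) and (ii) and chain the inequalities:
$$\alpha_J\le\beta_{J-1}\le1-\sum_{j=i}^{J-1}(\alpha_j+q_j).$$
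In both cases $A\le1-q[i,J)$. For $i\le j\le J$, it follows that
$$w_jA\le w_j\big(1-q[i,j)\big)\le\rho\,w_i,$$
where we use (1) if $j>i$ and $\rho\ge1$ if $j=i$. Multiplying by $\alpha_j/A$ and summing proves (3).

The only failure costs not covered by (3) are the terms $w_ie_i$ with $y^*_i\ge2$, and each is at most $\rho w_i$. Summing over the support of $y^*$ bounds the cost of failures by $\rho\,w^{\mathsf T}y^*$. ∎

### 3.2 Constructing a cheap schedule

We build the schedule backwards from the end of the route. A potential function accounts for the preventive trips that later positions will require from earlier ones.

**Proposition 2.** *For every $w\in\mathbb R^n_+$ and $\rho\ge1$, there is a $\rho$-schedule $q$ with $w^{\mathsf T}q\le\kappa(\rho)\,\Delta(w)$.*

*Proof.* It suffices to find such a vector in $\mathbb R^n_+$, since truncating its entries at 1 preserves (1). We may also assume that all weights are positive. Otherwise, add $\varepsilon$ to each weight and take a limit point of the resulting schedules as $\varepsilon\to0$.

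Set $T_n=0$ and define, for decreasing $j$,
$$H_j(x)=\max_{k\ge j}\{T_k+\psi(x/w_k)\}\quad(x>0),\qquad T_{j-1}=H_j(w_{j-1})\quad(j\ge2).$$
Then $T_1\ge\dots\ge T_n$. Let $q_j=T_j-T_{j+1}$ for $j<n$, and let $q_n=0$. For $i<j$, Fact 2(a) gives
$$q[i,j)=T_i-T_j\ge\psi(w_i/w_j)\ge1-\rho\,w_i/w_j ,$$
so (1) holds.

To bound the cost, put $G_j=H_j-T_j$ and $\Phi_j=\int_0^\infty G_j(x)\,dx$. The function $G_j$ is nonincreasing, satisfies $G_j(x)\ge\psi(x/w_j)\ge0$, and vanishes at $w_j$. By Fact 2(a), $\Phi_j$ is finite. We have $\Phi_n=\kappa(\rho)w_n$ and, for $j<n$,
$$q_j=G_{j+1}(w_j),\qquad G_j(x)=\max\{\psi(x/w_j),\ G_{j+1}(x)-q_j\}. \tag{4}$$
We show that
$$w_jq_j+\Phi_j\le\Phi_{j+1}+\kappa(\rho)\,(w_j-w_{j+1})^+\qquad(j<n). \tag{5}$$

*Suppose that $w_j>w_{j+1}$.* Then $q_j=0$, and both terms of the maximum in (4) are at least $\psi(x/w_{j+1})$. Hence
$$G_j(x)\le G_{j+1}(x)+\psi(x/w_j)-\psi(x/w_{j+1}).$$
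Integrating gives (5).

*Suppose that $w_j\le w_{j+1}$.* Choose $k>j$ with $T_j=T_k+\psi(w_j/w_k)$. We may assume that $w_k\ge w_j$. Indeed, if $w_k<w_j$, then $T_j=T_k\le T_{j+1}$, so $j+1$ also attains the maximum. For $x\le w_j$, Fact 2(b) now gives
$$H_{j+1}(x)\ge T_k+\psi(w_j/w_k)+\psi(x/w_j)=T_j+\psi(x/w_j).$$
Thus $G_j=G_{j+1}-q_j$ on $(0,w_j]$. Integrating over this interval gives (5).

Finally, sum (5) over $j<n$ and use $\Phi_1\ge0$:
$$w^{\mathsf T}q\le\kappa(\rho)\Big(w_n+\sum_{j<n}(w_j-w_{j+1})^+\Big)=\kappa(\rho)\,\Delta(w).\qquad∎$$

Propositions 1 and 2, together with Fact 1, give the upper bound.

**Theorem 1.** *For every directed route $\vec R$ and every $\rho\ge1$, there is a nonanticipative policy, depending only on $w$ and $\rho$, whose expected recourse cost on each $d\in[0,1]^n$ is at most $\rho\,\mathcal Q^*(d)+\kappa(\rho)\,c(\vec R)$. Consequently, for every demand distribution,*
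$$\mathcal Q^{\rm NA}(\vec R)\le\rho\,\mathcal Q^*(\vec R)+\kappa(\rho)\,c(\vec R)
\qquad\text{and}\qquad
c(\vec R)+\mathcal Q^{\rm NA}(\vec R)\le\rho^*\big(c(\vec R)+\mathcal Q^*(\vec R)\big).$$

**Remark 1.** For rational data and rational $\rho$, a cheapest $\rho$-schedule solves a linear program with $O(n^2)$ constraints. The policy can therefore be computed in polynomial time.

**Remark 2.** Larger values of $\rho$ are useful when recourse is a small part of the cost. If $\mathcal Q^*(\vec R)\le c(\vec R)$, then using $\kappa(\rho)\le1/\rho$ and optimizing over $\rho$ gives $\mathcal Q^{\rm NA}(\vec R)\le2\sqrt{c(\vec R)\,\mathcal Q^*(\vec R)}$.

## 4 Lower bounds

The *line instance* has the depot at the origin, customer $j\in[n]$ at the point $j/(2n)$, and the route $\vec R=(1,\dots,n)$. Thus $c(\vec R)=1$ and $w_j=j/n$. A preventive return between $j$ and $j+1$ also costs $j/n$, so the two models of Section 2.1 coincide. In this section we index weights by customers.

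We choose the demands so that no preventive trip saves more than it costs in expectation, while a policy with foresight can avoid every failure cheaply.

### 4.1 A family of scenarios

**Definition 4.** A *pattern* is a possibly empty list of pairs $(r_1,t_1),(r_2,t_2),\dots$ in $[n]^2$, where $r_k<t_k$ and both coordinates are strictly increasing in $k$. Customer $t_k$ is *large* and has *reach* $r_k$. The associated demands are
$$d_{t_k}=1+4^{-t_k}-\tfrac12\,4^{-r_k},\qquad d_j=4^{-j}\quad\text{for all other }j.$$

All these demands lie in $(0,1)$.

**Lemma 1.** *Suppose that an empty vehicle serves an increasing sequence of customers starting at $s+1$, and makes no preventive trip. Then it fails at the large customers of the sequence and nowhere else, with one exception: it does not fail at the first large customer if that customer has reach at most $s$.*

*Proof.* Let $S$ be a nonempty prefix of the sequence that contains $\lambda$ large customers. While serving $S$, the vehicle fails $\lceil d(S)\rceil-1$ times.

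The number $d(S)-\lambda$ is a signed sum of distinct powers of $1/2$, each at most $1/4$. It therefore lies in $(-1,1)$ and has the sign of its term of largest absolute value. That term is negative exactly when some large customer of $S$ has reach at most $s$. Since reaches increase, this is decided by the first large customer. The number of failures is $\lambda-1$ in that case and $\lambda$ otherwise. ∎

Let $t_0=0$ and define the *windows*
$$W_k=\{s:\max\{r_k,t_{k-1}\}\le s<t_k\}.$$
Apply Lemma 1 after the last preventive trip before $t_k$, or from the start if there is none. It shows that a vehicle on $\vec R$ avoids a failure at $t_k$ if and only if it makes a preventive trip in $W_k$. No other failures occur. Hence
$$\mathcal Q^*(d)\le\sum_k w_{\min W_k}. \tag{6}$$

Let $X_s=\sum_kw_{t_k}\mathbb I(s\in W_k)$, and let $A_s$ be the event that a preventive trip is made at $s$. The recourse cost of any policy is at least
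$$\sum_kw_{t_k}+\sum_s\mathbb I(A_s)\,(w_s-X_s). \tag{7}$$

### 4.2 Correlated demands

We draw the pairs of the pattern from the tight constraints of (1). Fix $\rho\ge1$ and $n>\rho$. Define $T_n=0$ and, for decreasing $i$,
$$T_i=\Big(\max_{j>i}\{T_j+1-\rho\,w_i/w_j\}\Big)^+.$$
Then $T_1>0$. Since the weights increase, $T_1\ge\dots\ge T_n$. Let $m$ be the last index with $T_m>0$, and let $q_s=T_s-T_{s+1}$ for $s<n$, so that $q_s=0$ for $s>m$. For $r\le m$, let $\tau(r)>r$ attain the maximum defining $T_r$. Then
$$w_{\tau(r)}-\rho\,w_r=w_{\tau(r)}\;q[r,\tau(r)). \tag{8}$$

The next lemma supplies the probabilities. It is proved in Appendix B.

**Lemma 2.** *For each $a\in[m]$, there are rational numbers $\pi^a_a,\dots,\pi^a_m\ge0$ with sum at most 1 such that*
$$\sum_{r:\,r\le s<\tau(r)}\pi^a_r\,w_{\tau(r)}\ \le\ w_s\Big(1-\sum_{r:\,\tau(r)\le s}\pi^a_r\Big)\qquad(a\le s\le n), \tag{9}$$
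*with equality whenever $s\le m$.*

**Theorem 2.** *For every $\rho\ge1$ and $\varepsilon>0$, there is a line instance with finitely many scenarios such that*
$$\mathcal Q^{\rm NA}(\vec R)\ge\rho\,\mathcal Q^*(\vec R)+(\kappa(\rho)-\varepsilon)\,c(\vec R).$$
*In particular, over all instances and all directed routes of positive length,*
$$\sup\ \frac{c(\vec R)+\mathcal Q^{\rm NA}(\vec R)}{c(\vec R)+\mathcal Q^*(\vec R)}=\rho^*.$$

*Proof.* Generate a random pattern as follows, starting in state $a=1$. If $a>m$, stop. Otherwise choose $r\in\{a,\dots,m\}$ with probability $\pi^a_r$, and stop with the remaining probability. If $r$ is chosen, append $(r,\tau(r))$ to the list and continue from state $\tau(r)$.

The state increases at each step, so there are finitely many outcomes. Since $r_k\ge t_{k-1}$, each outcome is a pattern with $W_k=\{r_k,\dots,t_k-1\}$.

The demands $d_1,\dots,d_s$ reveal exactly the pairs with $t_k\le s$. Let $a$ be the state after the last of these pairs, with $a=1$ if there are none. Only the window of the next pair can contain $s$. If $a>m$, then $s>m$ and $X_s=0$. Otherwise, all that is known about the next draw is that it did not produce a large customer at or before $s$. This event has the probability in parentheses in (9). Dividing (9) by that probability gives
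$$\mathbb E[X_s\mid d_1,\dots,d_s]\le w_s,\qquad\text{with equality if }s\le m. \tag{10}$$

For a nonanticipative policy, $A_s$ depends only on $d_1,\dots,d_s$ and the seed. Hence (7) and (10) imply that $\mathcal Q^{\rm NA}(\vec R)\ge\mathbb E\sum_kw_{t_k}$. Now use (6), then (8), then the equality case of (10):
$$\mathcal Q^{\rm NA}(\vec R)-\rho\,\mathcal Q^*(\vec R)\ \ge\ \mathbb E\sum_k(w_{t_k}-\rho\,w_{r_k})=\sum_{s\le m}q_s\,\mathbb E X_s=\sum_{s\le m}q_sw_s=\frac1n\sum_{s=1}^nT_s .$$
The last expression equals $\int_0^1T_{\lceil nz\rceil}\,dz$.

Fix $z\in(0,1)$ and $k\ge1$, and put $i_l=\lceil nz^{1-l/k}\rceil$ for $l=0,\dots,k$. For large $n$ these indices are strictly increasing, so
$$T_{\lceil nz\rceil}\ge\sum_{l=0}^{k-1}\Big(1-\rho\,\frac{i_l}{i_{l+1}}\Big)\ \longrightarrow\ g_k(z)\qquad(n\to\infty).$$
Thus $\liminf_nT_{\lceil nz\rceil}\ge\psi(z)$, and Fatou's lemma proves the first statement.

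For the second statement, take $\rho=\rho^*$. Then $1+\mathcal Q^{\rm NA}(\vec R)\ge\rho^*(1+\mathcal Q^*(\vec R))-\varepsilon$, which matches Theorem 1. ∎

### 4.3 Independent demands

Much of the VRPSD literature assumes independent demands. The next result shows that this assumption lowers the worst-case ratio by less than 0.003. A *routing plan* is a set of directed routes that partitions the customers.

**Theorem 3.** *For every $\varepsilon>0$, there are an integer $n$ and independent, finitely supported demands on $[n]$ with the following properties.*

*(a) In the line instance, $c(\vec R)+\mathcal Q^*(\vec R)\le1.37+\varepsilon$ and $c(\vec R)+\mathcal Q^{\rm NA}(\vec R)\ge1.95-\varepsilon$.*

*(b) Under the asymmetric costs $c_{ij}=\frac in\,\mathbb I(j<i)$ on $\{0,\dots,n\}$, the route $(1,\dots,n)$ has scenario-optimal total cost at most $1.37+\varepsilon$. Every routing plan operated with nonanticipative policies has expected total cost at least $1.95-\varepsilon$.*

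*Proof.* The costs in (b) satisfy the triangle inequality. Indeed, if $j<i$, then every $l$ has either $c_{il}=i/n$ or $c_{lj}\ge i/n$. Under these costs, the route $(1,\dots,n)$ has the same length and weights as in the line instance. It therefore suffices to prove (b).

*The demands.* Let $K\ge1$, $n=2\cdot3^K$ and $L_k=3^{-k}$. Put $h_0=7/10$, and put $h_k=1/2$ for $k\ge1$. Take independent variables $Z_0,\dots,Z_{K-1}$, where $Z_k$ has density 2 on $(1/6,1/3]$, has density 1 on $(1/3,h_k]$, and equals $\infty$ with probability $1-h_k$.

If $Z_k<\infty$, customer $nL_k$ is large with reach $\lceil nL_kZ_k\rceil$. No other customer is large. The reach of $nL_k$ exceeds the integer $nL_k/6$, while the reach of $nL_{k+1}$ is at most that integer. We thus obtain a pattern, and its demands are independent.

*The scenario-optimal cost.* Suppose that $nL_k$ is large. If $nL_{k+1}$ is also large, the window of $nL_k$ starts at weight at most $L_k\max\{Z_k,1/3\}+1/n$. This has probability at most $1/2$. Otherwise all earlier large customers precede the reach, and the window starts at weight at most $L_kZ_k+1/n$. The expected contribution of $nL_k$ to (6) is therefore at most
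$$\frac1n+L_k\Big(\int_{1/3}^{h_k}u\,du+\frac12\cdot\frac19+\frac12\int_{1/6}^{1/3}2u\,du\Big)=\frac1n+L_k\Big(\frac{h_k^2}2+\frac1{24}\Big).$$
Summing over $k$ gives
$$\mathcal Q^*(\vec R)\le\frac{49}{200}+\frac1{24}+\frac1{12}+\frac Kn=0.37+\frac Kn .$$

*The nonanticipative cost.* Fix a plan and its policies. We may allow preventive returns, since this only helps the policies. On an arc $(i,j)$ between customers, such a return costs $w_i$ if $j>i$ and nothing if $j<i$. We may thus assume that the vehicle is emptied on every arc with $j<i$.

Cut the routes at all preventive trips. This partitions $[n]$ into increasing *segments*, each started with an empty vehicle. Ending a segment at customer $i$ costs $w_i$, whether through a preventive trip, a backward arc, or the final return to the depot.

Let $A_s$ now be the event that a segment starts at $s+1$. The segments $S$ cover $[n]$, so $\sum_S(\max S-\min S+1)\ge n$. Hence the cost of ending all segments is at least $1+\sum_s\mathbb I(A_s)w_s$.

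Consider the longest increasing run of consecutive stops that begins at $s+1$ on its route. Let $X'_s=w_t$ if this run has a large customer and the first one, $t$, has reach at most $s$. Otherwise let $X'_s=0$. By Lemma 1, the total cost is at least
$$1+\sum_{t\text{ large}}w_t+\sum_{s=0}^{n-1}\mathbb I(A_s)\,(w_s-X'_s). \tag{11}$$
The event $A_s$ is decided before the run is entered, so it is independent of $X'_s$.

We check that $\mathbb EX'_s\le x$, where $x=w_s$. Suppose first that $L_{k+1}\le x<L_k$ for some $k<K$. Among the customers numbered above $s$, only $nL_k$ and, if $k\ge1$, $nL_{k-1}$ can have reach at most $s$. Moreover,
$$L_k\,\mathbb P(L_kZ_k\le x)=\min\{x,h_kL_k\},\qquad L_{k-1}\,\mathbb P(L_{k-1}Z_{k-1}\le x)=(2x-L_k)^+ .$$
Each quantity is at most $x$, which settles the case where the run contains at most one of these customers. If it contains both, then $nL_{k-1}$ counts only when $nL_k$ is not large. In that case
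$$\mathbb EX'_s\le\min\{x,L_k/2\}+\tfrac12(2x-L_k)^+=x.$$
If instead $x<L_K$, only $nL_{K-1}$ can count, and $\mathbb EX'_s\le(2x-L_K)^+\le x$.

The expectation of (11) is therefore at least $1+\sum_{k<K}h_kL_k$. As $K\to\infty$, this tends to $1.95$, and $K/n$ tends to 0. ∎

## 5 Consequences for routing plans and sampled scenarios

### 5.1 Optimal routing plans

Fix any family of admissible routing plans, for example those satisfying fleet-size and expected-capacity constraints. Let $\mathrm{OPT}^*$ and $\mathrm{OPT}^{\rm NA}$ be the least expected total costs over this family under $\mathcal Q^*$ and $\mathcal Q^{\rm NA}$, respectively. For symmetric costs, back-and-forth trips and the families they consider, the SRI formulation of Ota and Fukasawa (2026) computes $\mathrm{OPT}^*$ when two trips per customer are allowed.

**Corollary 1.** *We have $\mathrm{OPT}^*\le\mathrm{OPT}^{\rm NA}\le\rho^*\,\mathrm{OPT}^*$. A plan attaining $\mathrm{OPT}^*$, operated with quantile policies, has expected cost at most $\rho^*\,\mathrm{OPT}^{\rm NA}$. If asymmetric costs are allowed, the supremum of $\mathrm{OPT}^{\rm NA}/\mathrm{OPT}^*$ lies between $195/137$ and $\rho^*$.*

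*Proof.* Apply Theorem 1 to each route of a plan attaining $\mathrm{OPT}^*$, and use $\mathcal Q^*\le\mathcal Q^{\rm NA}$. The lower bound on the supremum is Theorem 3(b). ∎

### 5.2 Policies learned from samples

Scenarios are often samples from an unknown distribution. On a given route, the quantile policy is within a factor $\rho^*$ of the best nonanticipative policy without using any samples. For arbitrarily correlated demands, samples cannot improve this guarantee.

**Corollary 2.** *For every $\varepsilon>0$ there is a directed route with the following property. Let $M$ be any positive integer, and consider any procedure that receives $M$ independent demand samples and returns a nonanticipative policy. For some finitely supported distribution, the expected total cost of the returned policy is at least $\rho^*-\varepsilon$ times that of the best nonanticipative policy.*

*Proof.* Take a line instance from Theorem 2 whose ratio is at least $\rho^*-\varepsilon/2$. Prepend a customer located at the depot, where unloading is free. Draw $N$ independent demand vectors $d^1,\dots,d^N$ from the distribution of the line instance. Define $N$ equally likely scenarios: in scenario $\xi$, the new customer has demand $\xi/N$ and the other customers have demands $d^\xi$.

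The first demand identifies the scenario. The best nonanticipative policy therefore has total cost $1+\frac1N\sum_\xi\mathcal Q^*(d^\xi)$. Its mean over the choice of $d^1,\dots,d^N$ is $1+\mathcal Q^*(\vec R)$.

With probability at least $1-M/N$, the realized index $\xi$ does not occur among the samples. Conditional on the samples and on such an index, $d^\xi$ still has the distribution of the line instance. The mean total cost of the returned policy is thus at least $(1-M/N)(1+\mathcal Q^{\rm NA}(\vec R))$.

For large $N$, the ratio of the two means is at least $\rho^*-\varepsilon$. Some choice of $d^1,\dots,d^N$ then has at least this ratio. ∎

## 6 Conclusion and future work

On a directed route, the lack of foresight raises the expected total cost by a factor of at most $\rho^*\approx1.426$, and this is exact. More precisely, $\kappa$ gives the whole trade-off between the scenario-optimal recourse cost and the route length. Knowing the distribution does not improve the worst case, and independence improves it by less than 0.003.

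Two constants remain undetermined. For independent demands, we only know that the worst-case ratio lies between $195/137$ and $\rho^*$. For symmetric costs, our lower bounds prescribe the direction of the route, and the line instance has no gap when it is reversed. The upper bound $\rho^*$ still holds when the direction can be chosen, but we do not claim that it is tight there. It would also be useful to know the corresponding trade-off when a demand cannot be split between trips.

## A Proof of Fact 1

Consider first the model with preventive returns. By the triangle inequality, the weight of the position between $u$ and $v$ is nonnegative and at most the weights of both $u$ and $v$. The increase from that position to $v$ is $c_{v0}-c_{u0}+c_{uv}$. Therefore
$$\Delta(w)=c_{0v_1}+c_{v_10}+\sum_{i=1}^{\ell-1}\big(c_{v_{i+1}0}-c_{v_i0}+c_{v_iv_{i+1}}\big)=c(\vec R).$$
The back-and-forth model is obtained by deleting positions, which cannot increase $\Delta(w)$. ∎

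## B Proof of Lemma 2

Fix $a$ and omit it from the notation. Write (9) as $B_s\le w_s\sigma_s$, where $B_s$ is the left-hand side and $\sigma_s$ is the term in parentheses. We proceed by induction on $s$, starting from $B_{a-1}=0$ and $\sigma_{a-1}=1$.

Suppose that the numbers $\pi_r$ with $r<s$ are nonnegative rationals with sum at most 1, and that $B_{s-1}\le w_{s-1}\sigma_{s-1}$. These numbers determine $\sigma_s$, because $\tau(r)>r$. Their contribution to $B_s$ is
$$B_{s-1}-w_s(\sigma_{s-1}-\sigma_s)\le w_s\sigma_s ,$$
where we used $w_{s-1}\le w_s$ and $\sigma_{s-1}\ge0$. If $s>m$, this is (9).

If $s\le m$, choose the rational number $\pi_s\ge0$ for which the additional term $\pi_sw_{\tau(s)}$ makes (9) an equality. Every term of $B_s$ has $w_{\tau(r)}\ge w_s>0$, so
$$\sum_{r:\,r\le s<\tau(r)}\pi_r\le\frac{B_s}{w_s}=\sigma_s .$$
This is equivalent to $\sum_{r\le s}\pi_r\le1$, which completes the induction. ∎

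## C Evaluating $\rho^*$

Let $\rho>1$ and $z\in(0,1)$. As a function of a real variable $k>0$, the expression $k(1-\rho z^{1/k})$ is concave and tends to 0 as $k\to0$. Hence $\psi=\sum_{k\ge1}(g_k-g_{k-1})^+$.

On $(0,1)$, the difference $g_k-g_{k-1}$ decreases from 1 to $1-\rho$. Let $z_k$ be its zero. Integrating gives $\kappa(\rho)=\sum_{k\ge1}I_k$, where $I_1=1/(2\rho)$ and
$$I_k=z_k\left[1-\rho\left(\frac{k^2}{k+1}\,z_k^{1/k}-\frac{(k-1)^2}{k}\,z_k^{1/(k-1)}\right)\right]\qquad(k\ge2).$$

Now take $\rho=1.426$ and $k\ge2$. By concavity, $g_k(z)-g_{k-1}(z)\le1-\rho u(1-\ln u)$ with $u=z^{1/(k-1)}$. This bound is negative for $0.34\le u<1$. Thus $I_k\le z_k\le0.34^{k-1}$, which controls the tail of the series. The first terms are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $I_k$ | 0.35063 | 0.05849 | 0.01266 | 0.00312 | 0.00082 | 0.00023 |

Summing the series numerically gives $\kappa(1.426)\approx0.42604$. Since $\kappa$ is nonincreasing, $\rho^*$ lies between $1.426$ and $1+\kappa(1.426)$, so $\rho^*\approx1.4260$.
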